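\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\ep{\varepsilon}
\def\E{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf Inspection games beyond the mean field time scale}

\bigskip\bigskip

In this paper we ask how crime is eventually shared among the inspectees in the inspection game of Kolokoltsov and Yang. We study exact Nash equilibria with a large number $N$ of inspectees and no terminal payoff. The inspector observes the crime distribution, each inspectee observes only her own crime level, and the mean level $m^*$ at which crime breaks even lies strictly between two consecutive levels. We show that the mean field solution comes to rest without emptying any level, and that every equilibrium follows it for times $o(\sqrt N)$. On the time scale $\sqrt N$, symmetric equilibria with i.i.d.\ initial levels converge to the solution of a second problem, which trades switching costs against the variance of crime. They then concentrate exponentially on the two levels adjacent to $m^*$. Hence the large population limit and the long time limit do not commute, although the mean field game is monotone and has a unique solution for every horizon. Without symmetry, and for equally spaced levels with gap $\delta$, we show that the long-run average of the variance of crime is at most $2\delta^2+O(N^{-1/2})$ in every equilibrium.

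\medskip
\noindent{\bf Key words}: inspection games, mean field games, finite state space, distributed equilibria, long time behaviour, equilibrium selection.

\section{Introduction}

In an inspection game an authority spends resources on detecting violations, and those it supervises decide how much to violate. Equilibria typically rest on indifference: inspection is just intense enough for crime to break even. If both the profit and the fine are proportional to the size of the offence, then all sizes break even at once. The equilibrium condition fixes the total amount of crime and leaves open who commits it.

For example, let the crime levels be $0,1,2$, and suppose that crime breaks even when the mean level is $1/2$. A population in which one half commits the small offence is in equilibrium. So is a population in which one quarter commits the large offence, and so is every mixture of the two.

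The theory of inspection games goes back to Dresher (1962) and is surveyed by Avenhaus, von Stengel and Zamir (2002). The indeterminacy just described was pointed out, for a static population game, by Kolokoltsov, Passi and Yang (2013, Proposition 4.2). Kolokoltsov and Yang (2015) introduced a dynamic game in which $N$ forward-looking inspectees switch between crime levels at a quadratic cost. They showed that its mean field limit has a solution, unique for short horizons, which gives an approximate equilibrium on a fixed horizon as $N\to\infty$.

In this paper we ask which of the stationary distributions the $N$ inspectees reach in this dynamic game, and when. Table~\ref{tab} gives the answer for symmetric equilibria in the setting of Section 2.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Time & Crime distribution\\
\hline
$t$ of order $1$ & follows the mean field solution\\
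$1\ll t\ll\sqrt N$ & rests at a point that depends on the initial distribution\\
$t$ of order $\sqrt N$ & minimises switching cost plus variance, at constant mean\\
$t\gg\sqrt N$ & is concentrated on two adjacent levels\\
\hline
\end{tabular}
\caption{The four regimes of a symmetric equilibrium}\label{tab}
\end{table}

The mechanism is that an inspectee at level $l$ contributes $l/N$ to the mean, and so attracts slightly more inspection. This costs her an amount of order $l^2/N$ per unit time. It is the price impact of a Cournot producer; see Driskill and McCafferty (1989) for a dynamic version with adjustment costs. The term vanishes in the mean field limit, but it is the leading incentive once all levels break even. Switching at rate $q$ costs $q^2$, so it produces rates of order $N^{-1/2}$.

Mean field games were introduced by Lasry and Lions (2007) and Huang, Malham\'e and Caines (2006). For finite state spaces, convergence of equilibria on a fixed horizon was studied by Gomes, Mohr and Souza (2013), Bayraktar and Cohen (2018) and Cecchin and Pelino (2019). Under monotonicity and non-degeneracy assumptions, the mean field solution approaches a unique stationary state; see Cardaliaguet, Lasry, Lions and Porretta (2012) and Cohen and Zell (2023). We borrow from this literature the duality between the forward and backward equations.

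Equilibria in which each player sees only her own state are called distributed. For ergodic diffusion games their convergence is due to Lasry and Lions (2007) and Feleqi (2013). Cirant, Jackson and Redaelli (2025) compare them with open-loop and closed-loop equilibria on a fixed horizon. More recently, Redaelli (2026) proved convergence uniformly in time for strongly displacement monotone linear-quadratic games, and Tangpi and Zhang (2026) proved convergence of open-loop ergodic equilibria under dissipativity and displacement monotonicity. In these results the mean field game describes the finite game. Cardaliaguet and Rainer (2020) showed that punishment strategies can produce other long-run limits.

In our setting the inspectees cannot punish one another, yet the mean field description eventually fails for \emph{every} symmetric equilibrium, unless the population starts on the two selected levels. We find the exact scale at which it fails and the dynamics that replaces it. To our knowledge such a second limit has not been derived before for the Nash equilibria of a mean field model. Slow motion along a manifold of rest points is familiar for uncontrolled processes (Katzenberger, 1991). Here the slow motion is forward-looking, and it solves a variational problem. Kolokoltsov and Yang also allow the inspectees to react to the realised crime distribution. We do not treat equilibria of that kind, and their time scale may differ.

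Section 2 sets up the finite game. Section 3 describes the mean field game and the slow problem. Section 4 contains the main results. Theorem~\ref{T1} gives the long time behaviour of the mean field solution, Theorem~\ref{T2} its validity for times $o(\sqrt N)$, Theorem~\ref{T3} the concentration on two levels, and Theorem~\ref{T4} the slow limit. Section 5 deals with equilibria that need not be symmetric. The appendices contain the a priori estimates and the proofs of the first two theorems.

\section{The game with $N$ privately informed inspectees}

Fix a horizon $T>0$ and crime levels $0\le l_1<\dots<l_d$, where $d\ge3$. Let $\Sigma_d$ be the set of probability vectors on the levels. We write $|\cdot|$ for the $\ell^1$ norm and $\osc V=\max_iV_i-\min_iV_i$.

Inspectee $a\in\{1,\dots,N\}$ chooses measurable switching rates $q^a_{ij}:[0,T]\to[0,Q]$, $i\ne j$. Her level $M^a(t)$ is a Markov chain with these rates, and $x^a(t)\in\Sigma_d$ is its law. The chains, including their initial levels, are independent. Their empirical distribution is $X^N(t)$. We write $\av$ for the average over $a$, and put $x^0=\av x^a(0)$.

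The inspector observes $X^N(t)$ and spends $\alpha\in[0,F]$. An offence $l$ is then detected with probability $P(\alpha)$, in which case the profit $l$ is lost and a fine $\sigma l$ is paid. If the mean crime level is $m$, her payoff rate is
\[
-\alpha+L\big((1+\sigma)P(\alpha)-1\big)m .
\]
Here $Q,F,L,\sigma$ are positive constants. We assume throughout:

\begin{itemize}
\item[(H)] $P:[0,F]\to[0,1]$ is of class $C^3$, with $P'>0>P''$. There is $\alpha_0\in(0,F)$ with $(1+\sigma)P(\alpha_0)=1$. The number $m^*=1/(L(1+\sigma)P'(\alpha_0))$ satisfies $l_k<m^*<l_{k+1}$ for some $k$.
\end{itemize}

The inspector's payoff rate has a unique maximiser $\alpha^*(m)$, which solves $L(1+\sigma)mP'(\alpha)=1$ when it is interior. She uses this response. It also maximises her total payoff, since the inspectees do not observe her. The function $\alpha^*$ is nondecreasing, Lipschitz and $C^2$ near $m^*$, and $\alpha^*(m^*)=\alpha_0$.

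Put $\xi_i=l_i-m^*$. The net return on a unit of crime, when the mean level is $m^*+y$, is
\[
f(y)=1-(1+\sigma)P(\alpha^*(m^*+y)),\qquad y\in[\xi_1,\xi_d].
\]
It is nonincreasing and Lipschitz, with $f(0)=0$ and
\[
\kappa:=-f'(0)=L(1+\sigma)^2P'(\alpha_0)^3/|P''(\alpha_0)|>0 .
\]
Moreover $|f'(y)+\kappa|\le C|y|$ almost everywhere. Consequently
\begin{equation}\label{f}
-yf(y)\ge cy^2,\qquad |f(y')-f(y)+\kappa(y'-y)|\le C|y'-y|\big(|y|+|y'-y|\big).
\end{equation}

Here and below $c,C,\lambda$ and $N_0$ are positive constants, which may change from line to line. They depend only on the levels and on $Q,F,L,\sigma,P$. In particular they are independent of $N$, $T$, the initial laws and the equilibrium. We always assume $N\ge N_0$, and we write
\[
\ep=N^{-1/2}.
\]

A \emph{flow} is a pair $(x,q)$ of a locally absolutely continuous curve in $\Sigma_d$ and measurable rates $q_{ij}\ge0$ such that
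\[
\dot x_i=\sum_{j\ne i}(x_jq_{ji}-x_iq_{ij}),\qquad\text{and}\qquad K(x,q):=\sum_{i\ne j}x_iq_{ij}^2\ \text{ is locally integrable.}
\]
Every flow satisfies $|\dot x|^2\le CK(x,q)$. Inspectee $a$ earns $M^af(\ip{\xi}{X^N})$ per unit time and pays the sum of the squares of her current rates. There is no terminal payoff. Her expected payoff is therefore
\begin{equation}\label{pay}
\int_0^T\big(\ip{g^a}{x^a}-K(x^a,q^a)\big)dt,\qquad
g_i^a=l_i\,\E f\big(\ip{\xi}{X^N}+\ep^2(l_i-M^a)\big).
\end{equation}
The reward $g^a$ depends only on the other inspectees. An \emph{equilibrium} is a Nash equilibrium for these payoffs. It is \emph{symmetric} if all inspectees have the same initial law and the same rates.

To describe best responses, let $h(u)=\max_{0\le q\le Q}(qu-q^2)$. This function is convex and nondecreasing, it equals $u_+^2/4$ for $u\le2Q$, and the maximiser is $h'(u)=\min\{u_+/2,Q\}$. For a continuous reward $g$, let $V$ solve
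\begin{equation}\label{HJB}
-\dot V_i=g_i+H_i(V),\qquad V(T)=0,\qquad H_i(V)=\sum_{j\ne i}h(V_j-V_i).
\end{equation}
For every flow $(z,r)$, direct differentiation gives
\begin{equation}\label{ver}
\frac{d}{dt}\ip Vz=-\ip gz+K(z,r)-B(z,r;V),
\end{equation}
where $B(z,r;V)=\sum_{i\ne j}z_i\big[h(V_j-V_i)-r_{ij}(V_j-V_i)+r_{ij}^2\big]$. By strong concavity,
\begin{equation}\label{B}
B(z,r;V)\ge\sum_{i\ne j}z_i\big(r_{ij}-h'(V_j-V_i)\big)^2
\quad\text{if all $r_{ij}\le Q$, or if $\osc V\le2Q$.}
\end{equation}
Thus $V$ is the value function. Bounding the reward by its largest and smallest entries, we get
\begin{equation}\label{osc}
\osc V(s)\le\osc V(t)+\int_s^t\osc g,\qquad s\le t.
\end{equation}

Let $V^a$ solve \eqref{HJB} with reward $g^a$. By \eqref{ver} and \eqref{B}, a profile is an equilibrium exactly when $q^a_{ij}=h'(V^a_j-V^a_i)$ for almost every $t$ with $x_i^a(t)>0$. We may assume that this holds for all $t$, since that does not change the laws of the chains. The map from the curves $(x^a)$ to the laws of the best responses is continuous in the uniform norm and has equi-Lipschitz image. So equilibria exist by Schauder's theorem. The same argument on the diagonal gives a symmetric equilibrium for each $x^0$. We shall not need uniqueness.

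\begin{remark}
Formula (2.10) of Kolokoltsov and Yang (2015) contains an expectation of the mean crime level. We take it to be conditional on what the inspector observes. If she observed nothing and chose a deterministic schedule, the inspectees would not affect one another, and the mean field solution would be an exact equilibrium for all $N$ and $T$.
\end{remark}

\section{The mean field game and the slow problem}

A \emph{mean field solution} on $[0,T]$ is a flow $(X,q)$ with $X(0)=x^0$ and $q_{ij}=h'(V_j-V_i)$, where $V$ solves \eqref{HJB} with $g_i=l_if(\ip\xi X)$. This is the system of Kolokoltsov and Yang with zero terminal payoff, and it has a solution by the argument above. Since $f$ is nonincreasing, the game is monotone in the sense of Lasry and Lions. Every point of
\[
\Sigma^*=\{x\in\Sigma_d:\ip\xi x=0\}
\]
is a stationary solution, with $V=0$.

Let $x^*$ be the unique point of $\Sigma^*$ supported by $\{l_k,l_{k+1}\}$, and put
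\[
\varphi_i=(l_i-l_k)(l_i-l_{k+1}).
\]
Then $\varphi_i>0$ for $i\notin\{k,k+1\}$. For $x\in\Sigma^*$, the number $\ip\varphi x$ is the variance of the crime level under $x$ minus its variance under $x^*$.

Given $S\in(0,\infty]$ and an initial point in $\Sigma^*$, the \emph{slow problem} is to minimise
\begin{equation}\label{slow}
I_S(Y,r)=\int_0^S\big(K(Y,r)+\kappa\ip\varphi Y\big)ds
\end{equation}
over flows $(Y,r)$ which start at that point and stay in $\Sigma^*$. The rates are not required to be bounded. If $S<\infty$, we extend curves of finite cost by a constant after time $S$. In terms of the fluxes $J_{ij}=Y_ir_{ij}$ we have $K=\sum J_{ij}^2/Y_i$, a convex function of $(Y,J)$. This is the upwind form of the action of Benamou and Brenier (2000), as in Esposito, Patacchini, Schlichting and Slep\v cev (2021).

\begin{lemma}\label{Lslow}
(i) Any $z,z'\in\Sigma^*$ can be joined in any time $\eta>0$ by a flow in $\Sigma^*$ with $\int K\le2|z-z'|/\eta$. In particular the infimum in \eqref{slow} is finite.

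(ii) The slow problem has at most one minimising curve $Y$.

(iii) A minimising curve that does not start at $x^*$ is not constant.
\end{lemma}

\begin{proof}
(i) For $z\neq z'$ take
\[
Y(s)=z'+(1-s/\eta)^2(z-z'),\qquad
J_{ij}=\frac4\eta\Big(1-\frac s\eta\Big)\frac{(z_i-z'_i)_+(z'_j-z_j)_+}{|z-z'|}.
\]
Since $Y_i\ge(1-s/\eta)^2(z_i-z_i')_+$, we have $K\le\sum_i(\sum_jJ_{ij})^2/Y_i\le2|z-z'|/\eta^2$. Going to $x^*$ and staying there has finite cost.

(ii) Let $(Y,r)$ and $(\tilde Y,\tilde r)$ be minimisers. Averaging their curves and fluxes gives an admissible flow, whose value of $K$ is smaller than the average of the two values by
\[
\frac12\sum_{i\ne j}\frac{Y_i\tilde Y_i}{Y_i+\tilde Y_i}(r_{ij}-\tilde r_{ij})^2 .
\]
Hence $r_{ij}=\tilde r_{ij}$ almost everywhere on $\{Y_i\tilde Y_i>0\}$. Rates out of empty levels can be changed freely, so we may take $r=\tilde r$. The difference $Y-\tilde Y$ then solves the forward equation with rates $r$. Multiplying its $i$th component by the sign of $Y_i-\tilde Y_i$ and summing gives $\frac d{ds}|Y-\tilde Y|\le0$.

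(iii) If $S=\infty$, a constant curve $z\ne x^*$ has infinite cost. If $S<\infty$, take $Y(s)=z+\theta s(x^*-z)$ with rates $r_{ij}=\theta x_j^*/(1-\theta s)$. This changes the cost by $O(\theta^2)-\kappa\theta S^2\ip\varphi z/2$, which is negative for small $\theta>0$.
\end{proof}

\section{Main results}

We begin with the mean field solution and its range of validity.

\begin{theorem}\label{T1}
For each $T$ and $x^0$ the mean field solution $X^{(T)}$ is unique. There is a point $\Pi(x^0)\in\Sigma^*$, independent of $T$, such that
\[
|X^{(T)}(t)-\Pi(x^0)|\le Ce^{-\lambda t},\qquad 0\le t\le T.
\]
Moreover $\Pi_i(x^0)\ge c\,x_i^0$ for all $i$, and $\Pi(x^0)=x^0$ if $x^0\in\Sigma^*$.
\end{theorem}

\begin{theorem}\label{T2}
Every equilibrium, symmetric or not, satisfies
\[
\E|X^N(t)-X^{(T)}(t)|\le C\Big(\frac1{\sqrt N}+\Big(\frac t{\sqrt N}\Big)^{1/2}\Big),\qquad 0\le t\le T.
\]
\end{theorem}

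Both theorems are proved in Appendix~\ref{AppB}. The uniqueness statement is an instance of the Lasry--Lions argument. To go further in time we need the first correction to the reward. Write
\[
y^a=\ip\xi{x^a},\qquad y=\av y^a,\qquad \xi^2=(\xi_1^2,\dots,\xi_d^2).
\]

\begin{lemma}\label{Lexp}
For independent levels with arbitrary laws $x^a$ there are numbers $p$ and $b^a$ with
\[
g_i^a=b^a+p\,\xi_i-\kappa\ep^2(\xi_i^2-y^a\xi_i)+O(\ep^2|y|+\ep^3),\qquad |p-f(y)|\le C(\ep|y|+\ep^2).
\]
In particular $|p|\le C(|y|+\ep^2)$ and $-py\ge cy^2-C\ep^4$.
\end{lemma}

\begin{proof}
The variable $Z=\ip\xi{X^N}$ has mean $y$ and variance at most $C\ep^2$. By \eqref{f} and \eqref{pay},
\[
g_i^a=l_i\big[\E f(Z)-\kappa\ep^2(\xi_i-y^a)\big]+O(\ep^2|y|+\ep^3),\qquad |\E f(Z)-f(y)|\le C(\ep|y|+\ep^2).
\]
Insert $l_i=\xi_i+m^*$ and put $p=\E f(Z)-\kappa\ep^2m^*$.
\end{proof}

We shall compare an equilibrium with various flows $(z^a,r^a)$. Put
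\begin{gather*}
A=\av K(x^a,q^a),\qquad w=\av\osc V^a,\qquad D=\av\ip{V^a}{x^a-z^a},\\
\tilde A=\av K(z^a,r^a),\qquad \tilde y=\av\ip\xi{z^a},\qquad \tilde B=\av B(z^a,r^a;V^a).
\end{gather*}
Since $B(x^a,q^a;V^a)=0$, equation \eqref{ver} and Lemma~\ref{Lexp} give
\begin{align}
\dot D&=A-\tilde A+\tilde B-p(y-\tilde y)+\kappa\ep^2\av\ip{\xi^2-y^a\xi}{x^a-z^a}+O(\ep^2|y|+\ep^3),\label{fine}\\
\dot D&\ge A-\tilde A+\tilde B+cy^2-C\tilde y^2-C\ep^2.\label{crude}
\end{align}
These relations also hold for a mean field solution, which we regard as the case of one inspectee with $\ep=0$ and $p=f(y)$.

One comparison will be used several times. For $t\ge s$ let
\begin{equation}\label{steer}
z^a(t)=(1-\theta_t)x^a(s)+\theta_t\nu,\qquad \theta_t=\theta\min\Big\{\frac{t-s}\tau,1\Big\},\qquad r^a_{ij}=\frac{\nu_j\dot\theta_t}{1-\theta_t}.
\end{equation}
These are flows for any $\nu\in\Sigma_d$ and $\theta\in[0,1)$. Take for $\nu$ the unit mass at $l_d$ if $y(s)<0$, and at $l_1$ otherwise, and let $\theta=|y(s)|/(|y(s)|+|\ip\xi\nu|)$. Then $\theta\le\theta_0$ for a constant $\theta_0<1$. Fix $\tau=2/(Q(1-\theta_0))$, so that the rates are at most $Q\theta$ whenever $\theta\le(1+\theta_0)/2$. We call this comparison \emph{steering from time $s$}. It satisfies
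\begin{equation}\label{steercost}
\tilde A=\tilde y=0\ \text{ after time }s+\tau,\qquad \int_s^{s+\tau}(\tilde A+\tilde y^2)\le Cy(s)^2 .
\end{equation}

\begin{lemma}\label{Lap}
The following hold for every equilibrium, and with $\ep=0$ for every mean field solution. Let $0\le s\le t\le T$.
\begin{itemize}
\item[(i)] If $z^a\in\Sigma_d$ and $\av z^a\in\Sigma^*$, then $\av\ip{V^a(t)}{x^a(t)-z^a}\le C\ep$.
\item[(ii)] $\int_s^t(y^2+A)\le C\big(e^{-\lambda s}+\ep+\ep^2(t-s)\big)$.
\item[(iii)] $w\le C$, and $\int_s^tw^2\le C\big((1+s)^{-1}+\ep+\ep^2(t-s)\big)$.
\item[(iv)] There is a constant $t_0$ such that $\osc V^a(t)\le2Q$ for all $a$ and all $t\ge t_0$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{AppA}. By (iv) and \eqref{B}, after time $t_0$ we have $\tilde B\ge0$ for all flows, however large their rates. By (iii),
\begin{equation}\label{good}
\text{every interval of length $\tfrac1{2\ep}$ in $[\tfrac1{2\ep},T]$ contains a time at which }w\le C\ep .
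\end{equation}

We can now show that the finite population forgets its initial distribution.

\begin{theorem}\label{T3}
There is $\hat x^N\in\Sigma_d$, supported by $\{l_k,l_{k+1}\}$ and with $|\hat x^N-x^*|\le C/N$, such that for every $T$ and $x^0$ every symmetric equilibrium satisfies
\[
|\E X^N(t)-\hat x^N|\le Ce^{-\lambda t/\sqrt N},\qquad 0\le t\le T.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the point $\hat x^N$.} If all inspectees have law $x$, the reward is
\[
G_i(x)=l_i\,\E f\big(\ep^2(\xi_i+\zeta_2+\dots+\zeta_N)\big),
\]
where the $\zeta_b$ are independent and equal $\xi_j$ with probability $x_j$. Define $\Gamma(x)$ and $\rho(x)$ by
\[
G_i=G_k+\Gamma\,(l_i-l_k)-\rho_i,\qquad\rho_k=\rho_{k+1}=0.
\]
With $y=\ip\xi x$, Lemma~\ref{Lexp} gives
\begin{equation}\label{Gam}
\Gamma=f(y)+O(\ep|y|+\ep^2),\qquad \rho_i=\kappa\ep^2\varphi_i+O(\ep^2|y|+\ep^3).
\end{equation}
Hence $-y\Gamma\ge cy^2$ when $|y|\ge C_1\ep^2$, for a suitable constant $C_1$. By continuity, $\Gamma$ has a zero $\hat x=\hat x^N$ which is supported by $\{l_k,l_{k+1}\}$ and has $|\ip\xi{\hat x}|\le C_1\ep^2$. In particular $|\hat x-x^*|\le C\ep^2$ and $\hat x_k,\hat x_{k+1}\ge c$.

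\emph{Step 2: coercivity.} Put $\hat y=\ip\xi{x-\hat x}$ and $\omega=\sum_{i\ne k,k+1}x_i$, so that $|x-\hat x|\le C(|\hat y|+\omega)$. We claim that
\begin{equation}\label{coer}
-\ip{G(x)}{x-\hat x}=-\Gamma\hat y+\ip\rho x\ge c(\hat y^2+\ep^2\omega),\qquad x\in\Sigma_d .
\end{equation}
By \eqref{Gam},
\[
\ip\rho x\ge\ep^2\omega(c-C|\hat y|-C\ep)\ge c'\ep^2\omega-C\ep^2\hat y^2
\]
with $c'>0$. So it suffices to show that $-\Gamma\hat y\ge c\hat y^2-C\ep^3\omega$. If $|\hat y|\ge2C_1\ep^2$, then $|y|\ge C_1\ep^2$ and $y/\hat y\in[\frac12,\frac32]$, and this follows from Step 1.

Otherwise $|\ip\xi{x'}|\le C\ep^2$ at every point $x'$ of the segment from $\hat x$ to $x$. The derivative of the polynomial $G_i$ at $x'$ in the direction $x-\hat x$ is
\[
(N-1)\,l_i\sum_j(x_j-\hat x_j)\,\E f\big(\ep^2(\xi_i+\xi_j)+Z'\big),\qquad Z'=\ep^2(\zeta_3+\dots+\zeta_N),
\]
where the $\zeta_b$ are now drawn from $x'$. Since $\E|Z'|\le C\ep$, by \eqref{f} this derivative equals $-\kappa(1-\ep^2)l_i\hat y+O(\ep|x-\hat x|)$. Integrating along the segment gives
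\[
\Gamma(x)=-\kappa(1-\ep^2)\hat y+O(\ep|\hat y|+\ep\omega).
\]
As $|\hat y|\le 2C_1\ep^2$, the required bound follows.

\emph{Step 3: decay.} Let $(x,q,V)$ describe the symmetric equilibrium, so that $x=\E X^N$. Put $u_i=\max_jV_j-V_i$ and
\[
\Phi=\ip V{\hat x-x}=\ip u{x-\hat x},\qquad \Lambda=\hat y^2+\ep^2\omega+K(x,q)+u_k^2+u_{k+1}^2 .
\]
By Lemma~\ref{Lap}(iii), $u$ is bounded. Hence $H_i(V)\ge cu_i^2$ and $K(x,q)\ge c\sum_ix_iu_i^2$. From \eqref{ver} and \eqref{coer},
\[
-\dot\Phi=-\ip{G(x)}{x-\hat x}+K(x,q)+\sum_i\hat x_iH_i(V)\ge c\Lambda .
\]
On the other hand,
\[
\ep\Phi\le\sum_{i\ne k,k+1}x_i(\ep^2+u_i^2)+C\ep(|\hat y|+\omega)(u_k+u_{k+1})\le C\Lambda .
\]
Thus $\dot\Phi\le-\lambda\ep\Phi$. Also $\Phi(t)\ge c\int_t^T\Lambda$, because $\Phi(T)=0$.

The theorem is trivial for $t\le2/\ep$, so let $t\ge2/\ep$. By \eqref{good}, $\Phi\le C\ep$ at some time before $1/\ep$. Therefore
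\[
\int_{t-1/\ep}^t\Lambda\le C\ep e^{-\lambda\ep t}.
\]
We have $|x-\hat x|^2\le C\ep^{-2}\Lambda$ and $|\dot x|^2\le C\Lambda$. So the mean of $|x-\hat x|$ over this interval, and the variation of $x$ on it, are both at most $Ce^{-\lambda\ep t/2}$.
\end{proof}

The next theorem describes the passage from $\Pi(x^0)$ towards $x^*$.

\begin{theorem}\label{T4}
Fix $x^0\in\Sigma_d$ and $S\in(0,\infty]$. The slow problem started at $\Pi(x^0)$ has a unique minimising curve $Y^S$. Let $T_N/\sqrt N\to S$, and for each $N$ take any symmetric equilibrium with initial law $x^0$ and horizon $T_N$. Then, for every sequence $T'_N\to\infty$ with $T'_N\le T_N$,
\[
\sup_{T_N'\le t\le T_N}\E\big|X^N(t)-Y^S(t/\sqrt N)\big|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Since $\E|X^N-\E X^N|\le C\ep$, it is enough to consider the common law $x=\E X^N$.

\emph{Step 1: compactness.} By Lemma~\ref{Lap}(ii) there is $t_N\in[\ep^{-1/2},2\ep^{-1/2}]$ with $y(t_N)^2\le C\ep^{3/2}$. Theorems~\ref{T1} and~\ref{T2} give $x(t_N)\to\Pi(x^0)$. Let $S_N=\ep(T_N-t_N)$, which tends to $S$, and define
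\[
Y^N(s)=x(t_N+s/\ep),\qquad r^N(s)=\ep^{-1}q(t_N+s/\ep),\qquad 0\le s\le S_N .
\]
Extend this flow by zero rates. For each $R$, Lemma~\ref{Lap}(ii) gives
\[
\int_0^RK(Y^N,r^N)\le C(1+R),\qquad \int_0^{\min\{R,S_N\}}\ip\xi{Y^N}^2\le C\ep^2(1+R).
\]
Hence every subsequence has a further subsequence along which $Y^N\to Y$ locally uniformly, and the fluxes $J^N$ converge weakly in $L^2_{\rm loc}$ to some $J\ge0$. The curve $Y$ starts at $\Pi(x^0)$ and stays in $\Sigma^*$.

For bounded measurable $\psi$ we have $\int_0^R(J^N_{ij})^2/Y^N_i\ge\int_0^R(2\psi J^N_{ij}-\psi^2Y^N_i)$. Pass to the limit and take the supremum over $\psi$. This shows that $J_{ij}=Y_ir_{ij}$ for a flow $(Y,r)$, and that
\begin{equation}\label{lsc}
I_R(Y,r)\le\liminf_N I_R(Y^N,r^N),\qquad R<S.
\end{equation}

\emph{Step 2: a comparison flow.} Let $(\tilde Y,\tilde r)$ be any competitor of finite cost in the slow problem, and let $0<\eta<\min\{S,1\}$. Define a flow $z$ from time $t_N$ on, in three stages.
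\begin{itemize}
\item Steer from time $t_N$. After time $\tau$ this reaches a point $z^N\in\Sigma^*$, and $z^N\to\Pi(x^0)$.
\item Follow the flow of Lemma~\ref{Lslow}(i) from $z^N$ to $\Pi(x^0)$, with its speed multiplied by $\ep$. This takes time $\eta/\ep$.
\item Follow $(\tilde Y,\tilde r)$, with its speed multiplied by $\ep$.
\end{itemize}
Since $\xi_i^2-\varphi_i$ is affine in $\xi_i$, we have $\ip{\xi^2-y\xi}{x-z}=\ip\varphi{x-z}+O(|y|+|\tilde y|)$. Also $\tilde B\ge0$, because $t_N\ge t_0$ for large $N$. So \eqref{fine} and the bounds on $p$ give
\[
\dot D\ge\big(A+\kappa\ep^2\ip\varphi x\big)-\big(\tilde A+\kappa\ep^2\ip\varphi z+C\tilde y^2\big)-C\ep^3 .
\]
The integrals of the second bracket over the three stages are at most
\[
C\ep^{3/2},\qquad \ep\big(2|z^N-\Pi(x^0)|/\eta+C\eta\big),\qquad \ep I_S(\tilde Y,\tilde r).
\]
Moreover $D(t_N)=0$. Integrating and dividing by $\ep$, we obtain for every bounded sequence $R_N\le S_N$
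\begin{equation}\label{cmp}
I_{R_N}(Y^N,r^N)\le I_S(\tilde Y,\tilde r)+C\eta+o(1)+\ep^{-1}D(t_N+R_N/\ep).
\end{equation}

\emph{Step 3: the limit is a minimiser.} If $S<\infty$, take $R_N=S_N$. For large $N$ the third stage uses $\tilde Y$ only before time $S$. The last term in \eqref{cmp} vanishes because $V(T_N)=0$. Using \eqref{lsc} and letting $\eta\to0$, we get $I_S(Y,r)\le I_S(\tilde Y,\tilde r)$.

Suppose that $S=\infty$. Then $\tilde Y$ is uniformly continuous and $\ip\varphi{\tilde Y}$ is integrable, so $\tilde Y(s)\to x^*$. Fix $R\ge2$. By \eqref{good}, choose $R_N\in[R,R+1]$ with $w(t_N+R_N/\ep)\le C\ep$. Since $|D|\le w|x-z|$, Theorem~\ref{T3} bounds the last term in \eqref{cmp}, for large $N$, by
\[
C\Big(e^{-\lambda R}+\ep^2+\sup_{s\ge R-1}|\tilde Y(s)-x^*|\Big).
\]
Letting $N\to\infty$, then $R\to\infty$ and $\eta\to0$, we again get $I_S(Y,r)\le I_S(\tilde Y,\tilde r)$.

\emph{Step 4: uniform convergence.} By Lemma~\ref{Lslow}(ii), all limit points coincide with the unique minimiser $Y^S$. So $Y^N\to Y^S$ locally uniformly. The convergence is uniform on $[0,\infty)$: for $S<\infty$ the curves are constant after time $S+1$, and for $S=\infty$ Theorem~\ref{T3} controls the tails. As $\ep t_N\to0$ and $Y^S$ is uniformly continuous, the assertion holds for $t\ge t_N$. For $T_N'\le t\le t_N$, both $x(t)$ and $Y^S(\ep t)$ tend uniformly to $\Pi(x^0)$, the former by Theorems~\ref{T1} and~\ref{T2}.
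\end{proof}

\begin{corollary}\label{Cor}
Suppose that $x^0$ has positive mass outside $\{l_k,l_{k+1}\}$. For each $N$ and $T$ choose any symmetric equilibrium with initial law $x^0$. Then:
\begin{itemize}
\item[(i)] for horizons $T_N$, we have $\sup_{t\le T_N}\E|X^N(t)-X^{(T_N)}(t)|\to0$ if and only if $T_N=o(\sqrt N)$;
\item[(ii)] $\displaystyle\lim_{T\to\infty}\lim_{N\to\infty}\E X^N(T)=\Pi(x^0)\ne x^*=\lim_{N\to\infty}\lim_{T\to\infty}\E X^N(T)$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\Pi(x^0)\ne x^*$ because $\Pi_i(x^0)\ge cx_i^0$. So (ii) follows from Theorems~\ref{T1}--\ref{T3}. In (i), sufficiency is Theorem~\ref{T2}. If $T_N/\sqrt N\to S\in(0,\infty]$ along a subsequence, Lemma~\ref{Lslow}(iii) gives $s\in(0,S)$ with $Y^S(s)\ne\Pi(x^0)$. Along this subsequence, at time $s\sqrt N$, the distribution $X^N$ tends to $Y^S(s)$ while $X^{(T_N)}$ tends to $\Pi(x^0)$.
\end{proof}

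\begin{remark}
The mean field strategy remains an approximate equilibrium for much longer. If everybody uses it, then $|g_i^a-l_if(y)|\le C(\ep|y|+\ep^2)$, and $\int_0^T|y|\le C$ by Theorem~\ref{T1}. So an inspectee gains at most $C(N^{-1/2}+T/N)$ by changing her rates. In the situation of Corollary~\ref{Cor}, when $\sqrt N\ll T\ll N$, this gain tends to zero although the resulting crime distribution is far from that of every exact symmetric equilibrium.
\end{remark}

\begin{remark}
The slow problem is explicit for the levels $0,1,2$ with $m^*\in(0,1)$ and $S=\infty$. Put $b=1-m^*$. The points of $\Sigma^*$ are $Y=(b+\omega,\,m^*-2\omega,\,\omega)$, and $\ip\varphi Y=2\omega$. The velocity $\dot\omega=-v\le0$ is produced by the rates
\[
r_{12}=3\omega\gamma,\qquad r_{32}=(b+3\omega)\gamma,\qquad r_{31}=b\gamma,\qquad \gamma=\frac v{\omega(2b+3\omega)},
\]
all others being zero. They have the form $(U_j-U_i)_+$ for a vector $U$, so by Lagrange duality they minimise $K$ for this velocity. The minimum is $e(\omega)v^2$, where $e(\omega)=(b+6\omega)/(\omega(2b+3\omega))$. The integrand in \eqref{slow} is therefore at least the exact derivative $-2\sqrt{2\kappa\omega e(\omega)}\,\dot\omega$. Equality holds along the solution of
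\[
\dot\omega=-\omega\sqrt{\frac{2\kappa(2b+3\omega)}{b+6\omega}},
\]
which thus describes $Y^\infty$. In this limit the share of large offenders decays at the asymptotic rate $2\sqrt\kappa$ in the slow time $t/\sqrt N$.
\end{remark}

\section{Analysis of general equilibria}

In this section the initial laws are arbitrary, for instance deterministic, and the inspectees may use different rates. The term $y^a\xi_i$ in Lemma~\ref{Lexp} now draws each inspectee towards her own expected level, and exact concentration on two levels can fail.

To see this, take the levels $0,1,2$, with $m^*=1/2$ and $N$ even. Let $f$ be linear near $0$, as it is when $P$ is the square root of an affine function. Take deterministic initial levels with sum $N/2-1$. If the others stay where they are, an inspectee who started at $l$ earns $\kappa l'(1+l-l')/N$ at level $l'$, and $l'=l$ is a maximiser. So it is an equilibrium for nobody to move, even if all three levels are occupied.

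Nevertheless, every equilibrium equalises offences up to the spacing of the levels. Let $\delta=\max_i(l_{i+1}-l_i)$, and let $n$ be the largest number of levels in a half-open interval of length $2\delta$. For equally spaced levels, $n=2$.

\begin{theorem}\label{T5}
Every equilibrium satisfies, for $0<t\le T$,
\[
\frac1t\int_0^t\frac1N\sum_{a=1}^N\E\big(M^a(s)-m^*\big)^2ds\le n\delta^2+C\Big(\frac{\sqrt N}t+\frac1{\sqrt N}\Big).
\]
\end{theorem}

The integrand bounds the expected variance of $X^N(s)$. By contrast, a mean field solution started in $\Sigma^*$ keeps its variance for ever, and this can be as large as $(l_d-m^*)(m^*-l_1)$.

\begin{proof}
The integrand is $v=\av\ip{\xi^2}{x^a}$. Put $\beta=\av(y^a)^2$, so that $\beta\le v$. We apply \eqref{fine} after time $t_0$ to two comparisons, and write $D_1,D_2$ for the corresponding functions $D$.

First take $z^a=x^*$ with zero rates. Since $\ip{\xi^2}{x^*}\le\delta^2/4$,
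\begin{equation}\label{D1}
\dot D_1\ge A+\kappa\ep^2(v-\beta-\delta^2/4)-C\ep^3\ge A-\kappa\ep^2\delta^2/4-C\ep^3 .
\end{equation}

In the second comparison each inspectee halves her distance to $m^*$, with random rounding. Let $U$ be uniform on $(0,1)$. If $\xi_j\le\xi_i/2<\xi_{j+1}$, set
\[
\pi_U(i)=\begin{cases}j+1&\text{if }\xi_i/2\ge\xi_j+U(\xi_{j+1}-\xi_j),\\ j&\text{otherwise.}\end{cases}
\]
Then $\xi_{\pi_U(i)}$ has mean $\xi_i/2$ and variance at most $\delta^2/4$. For fixed $U$, the points rounded to a given level lie in a half-open interval of length at most $\delta$. So $\pi_U$ is at most $n$-to-one.

Push the curve $x^a$ and its fluxes forward by $\pi_U$, discard fluxes from a level to itself, and average over $U$. This gives a flow $(z^a,r^a)$. The function $J^2/Y$ is convex and homogeneous of degree one, so
\[
K(z^a,r^a)\le\E\sum_ix^a_i\sum_{j'\ne\pi_U(i)}\Big(\sum_{j:\,\pi_U(j)=j'}q^a_{ij}\Big)^2\le nK(x^a,q^a).
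\]
Moreover $\ip\xi{z^a}=y^a/2$ and $\ip{\xi^2}{z^a}\le(\ip{\xi^2}{x^a}+\delta^2)/4$. In particular $-p(y-\tilde y)=-py/2\ge cy^2-C\ep^4$. Hence
\begin{equation}\label{D2}
\dot D_2\ge-(n-1)A+\kappa\ep^2\Big(\frac{3v}4-\frac\beta2-\frac{\delta^2}4\Big)-C\ep^3 .
\end{equation}

The switching costs cancel when we add $n-1$ times \eqref{D1} to \eqref{D2}. Using $\beta\le v$, we get
\[
(n-1)\dot D_1+\dot D_2\ge\frac{\kappa\ep^2}4(v-n\delta^2)-C\ep^3 .
\]
The theorem is trivial for $t\le3/\ep$. For larger $t$, use \eqref{good} to choose $t_1\in[1/\ep,2/\ep]$ and $t_2\in[t-1/\ep,t]$ at which $|D_1|,|D_2|\le w\le C\ep$. Then $\int_{t_1}^{t_2}(v-n\delta^2)\le C/\ep+C\ep t$. The rest of $[0,t]$ has length at most $3/\ep$, and the result follows.
\end{proof}

\appendix

\section{Proof of Lemma \ref{Lap}}\label{AppA}

The four steps prove the four statements in turn.

\emph{Step 1.} Use the constant flows $z^a$, and put $u_i^a=\max_jV_j^a-V_i^a$. Then
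\[
D=\av\ip{u^a}{z^a-x^a}\le\av\ip{u^a}{z^a}.
\]
By Jensen's inequality, $\tilde B\ge\av\sum_iz_i^ah(u_i^a)\ge h(D)$. So \eqref{crude} gives $\dot D\ge h(D)-C\ep^2$. Choose $C'$ with $h(C'\ep)\ge C\ep^2$. If $D$ exceeded $C'\ep$ at some time, it would be nondecreasing from then on. This contradicts $D(T)=0$, and proves (i).

\emph{Step 2.} Steer from time $s$, so that $D(s)=0$. Let $t'=\min\{T,\max\{t,s+\tau\}\}$. Then $D(t')\le C\ep$, either by (i) or because $t'=T$. Integrating \eqref{crude} over $[s,t']$ and using \eqref{steercost}, we find
\[
\mathcal E(s):=\int_s^t(y^2+A)\le Cy(s)^2+C\big(\ep+\ep^2(t-s)\big).
\]
Keep $t$ fixed. Since $y(s)^2\le-\dot{\mathcal E}(s)$, it follows that
\[
\dot{\mathcal E}(s)\le-\lambda\mathcal E(s)+C\big(\ep+\ep^2(t-s)\big),\qquad \mathcal E(0)\le C(1+\ep^2t).
\]
Gronwall's inequality gives (ii).

\emph{Step 3.} The rewards are bounded, so by \eqref{osc}
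\begin{equation}\label{lip}
w(s)\le w(t)+C_2(t-s)\quad(s\le t),\qquad w(T)=0,
\end{equation}
for a constant $C_2$. We may therefore assume $T>\tau$.

Fix $z^\circ\in\Sigma^*$ with positive entries. Let $\theta,\nu$ be the parameters of steering from time $0$. Use \eqref{steer} with $s=0$ and the modified parameters $(1+\theta)/2$ and $(\theta\nu+z^\circ)/(1+\theta)$. After time $\tau$ the flows are constant, with $\av z^a\in\Sigma^*$ and $z^a\ge z^\circ/2$. So $\tilde B\ge c\av h(\osc V^a)\ge c\,h(w)$ there. By \eqref{crude},
\begin{equation}\label{ric}
D(\tau)\ge-C,\qquad \dot D\ge c\,h(w)-C\ep^2\ \text{ on }[\tau,T].
\end{equation}
Since $|D|\le w$, the function $\Psi=-D$ satisfies $\dot\Psi\le-c\,h(\Psi)+C\ep^2$. It is thus bounded above by a constant, and so $\dot\Psi\le-c\Psi_+^2+C\ep^2$. For large $C'$, the function $C'(1/t+\ep)$ is a supersolution of this inequality and exceeds $\Psi$ at $\tau$. Hence $-D(t)\le C'(1/t+\ep)$. Together with (i) and \eqref{ric}, this gives
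\begin{equation}\label{hw}
\int_s^th(w)\le C\big(1/s+\ep+\ep^2(t-s)\big),\qquad\tau\le s\le t\le T.
\end{equation}

Let $s\ge\tau$ and $b=w(s)$. By \eqref{lip}, the interval $[s,s+b/(2C_2)]$ lies in $[0,T]$, and $w\ge b/2$ on it. So $b\,h(b/2)\le C(1/s+\ep+\ep^2b)$. This shows first that $b\le C$, and then that
\begin{equation}\label{w3}
w(s)^3\le C(1/s+\ep),\qquad s\ge\tau .
\end{equation}
By \eqref{lip}, $w$ is bounded on $[0,\tau]$ as well. Hence $h(w)\ge cw^2$, and (iii) follows from \eqref{hw}.

\emph{Step 4.} Fix $a$, and let $W$ be the difference between $V^a$ and the average of all the value functions. That average has oscillation at most $w$. By \eqref{pay}, the rewards of different inspectees differ by $O(\ep^2)$. The average of $H_i(V^b)$ over $b$ lies in $[0,dQw]$. At an index $i$ where $W$ is largest we have $H_i(V^a)\le dQw$. At an index where $W$ is smallest we have $H_i(V^a)\ge h(\osc W-w)$. So \eqref{HJB} gives, almost everywhere,
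\[
-\frac d{dt}\osc W\le C(\ep^2+w)-h(\osc W-w).
\]
By \eqref{w3} we can choose $t_0$ and $N_0$ so that $w\le Q/2$ and $C(\ep^2+w)<h(Q/2)$ on $[t_0,T]$. The right-hand side is then negative whenever $\osc W\ge Q$. As $W(T)=0$, it follows that $\osc W\le Q$ on $[t_0,T]$. Hence $\osc V^a\le Q+w\le2Q$ there. \qed

\section{Proofs of Theorems \ref{T1} and \ref{T2}}\label{AppB}

\emph{Step 1: decay of mean field solutions.} Let $(X,q,V)$ be a mean field solution on $[0,T']$. Lemma~\ref{Lap}(ii) with $\ep=0$, and the Cauchy--Schwarz inequality on unit intervals, give
\[
\int_t^{T'}\big(|\ip\xi X|+|\dot X|\big)\le Ce^{-\lambda t}.
\]
Averaging over $[t-1,t]$ gives the same bound for $|\ip\xi{X(t)}|$, and \eqref{osc} gives it for $\osc V(t)$. Thus
\begin{equation}\label{dec}
|\ip\xi{X(t)}|+\osc V(t)+|X(t)-X(T')|\le Ce^{-\lambda t},\qquad t\le T'.
\end{equation}

\emph{Step 2: comparison.} Consider also an equilibrium, or a second mean field solution ($\ep=0$), with horizon $T\ge T'$ and the same $x^0$. We claim that
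\begin{equation}\label{stab}
|\av x^a(t)-X(t)|^2\le Ct\,(\ep+e^{-\lambda t'}),\qquad t\le t'\le\min\{T',1/\ep\},
\end{equation}
and that the exponential term can be omitted if $t'=T'=T$.

Let $z^a$ start at $x^a(0)$ and use the mean field rates $q$, so that $\av z^a=X$. Put
\[
\Delta=\av\ip{V^a-V}{x^a-z^a}.
\]
By \eqref{ver}, \eqref{B}, Lemma~\ref{Lexp} and the monotonicity of $f$,
\begin{align*}
\dot\Delta&=-(p-f(\tilde y))(y-\tilde y)+O(\ep^2)+\av\big[B(z^a,q;V^a)+B(x^a,q^a;V)\big]\\
&\ge\av\sum_{i\ne j}z_i^a(q^a_{ij}-q_{ij})^2-C\ep(y^2+\tilde y^2)-C\ep^2 .
\end{align*}
By Lemma~\ref{Lap}(ii), the error terms contribute at most $C\ep$ over $[0,t']$.

We have $\Delta(0)=0$. As in \eqref{steer}, the laws $z^a(t')$ can each be moved by at most $C|\tilde y(t')|$ so that their average lies in $\Sigma^*$. Hence Lemma~\ref{Lap}(i), (iii) and \eqref{dec} give
\[
\Delta(t')\le C\ep+C|\tilde y(t')|\,w(t')+\osc V(t')\le C(\ep+e^{-\lambda t'}).
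\]
If $t'=T'=T$, then $\Delta(t')=0$. Finally, the forward equation with rates $q^a$ does not increase the $\ell^1$ norm. So Duhamel's formula gives
\[
|x^a(t)-z^a(t)|\le2\int_0^t\sum_{i\ne j}z_i^a|q^a_{ij}-q_{ij}| .
\]
Averaging over $a$ and applying the Cauchy--Schwarz inequality proves the claim.

\emph{Step 3: conclusion.} With $\ep=0$ and $t'=T'=T$, the claim gives uniqueness. With $\ep=0$ and $t=t'=T'\le T$, it combines with \eqref{dec} to give
\[
|X^{(T)}(T)-X^{(T')}(T')|\le Ce^{-\lambda T'}.
\]
So $X^{(T)}(T)$ converges exponentially fast to a point $\Pi(x^0)$. By \eqref{dec}, this point lies in $\Sigma^*$ and the estimate of Theorem~\ref{T1} holds. The rates are at most $\frac12\osc V(t)\le Ce^{-\lambda t}$, so $X_i^{(T)}(t)\ge cx_i^0$. If $x^0\in\Sigma^*$, the unique solution is the constant one. This proves Theorem~\ref{T1}.

For Theorem~\ref{T2}, take $T'=T$ and $t'=\min\{T,1/\ep\}$. Since $e^{-\lambda/\ep}\le C\ep$, we obtain $|\E X^N(t)-X^{(T)}(t)|^2\le C\ep t$ for $t\le t'$. For $t>1/\ep$ this bound is trivial. Independence gives $\E|X^N(t)-\E X^N(t)|\le C\ep$, which completes the proof. \qed

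\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Avenhaus, R., von Stengel, B. and Zamir, S. (2002). Inspection games. In \emph{Handbook of Game Theory with Economic Applications}, vol.~3. Elsevier.

Bayraktar, E. and Cohen, A. (2018). Analysis of a finite state many player game using its master equation. \emph{SIAM J. Control Optim.} 56.

Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84.

Cardaliaguet, P., Lasry, J.-M., Lions, P.-L. and Porretta, A. (2012). Long time average of mean field games. \emph{Netw. Heterog. Media} 7.

Cardaliaguet, P. and Rainer, C. (2020). An example of multiple mean field limits in ergodic differential games. \emph{NoDEA} 27.

Cecchin, A. and Pelino, G. (2019). Convergence, fluctuations and large deviations for finite state mean field games via the master equation. \emph{Stochastic Process. Appl.} 129.

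Cirant, M., Jackson, J. and Redaelli, D. F. (2025). A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526.

Cohen, A. and Zell, E. (2023). Analysis of the finite-state ergodic master equation. \emph{Appl. Math. Optim.} 87.

Dresher, M. (1962). A sampling inspection problem in arms control agreements: a game-theoretic analysis. RAND Memorandum RM-2972-ARPA.

Driskill, R. A. and McCafferty, S. (1989). Dynamic duopoly with adjustment costs: a differential game approach. \emph{J. Econom. Theory} 49.

Esposito, A., Patacchini, F. S., Schlichting, A. and Slep\v cev, D. (2021). Nonlocal-interaction equation on graphs: gradient flow structure and continuum limit. \emph{Arch. Ration. Mech. Anal.} 240.

Feleqi, E. (2013). The derivation of ergodic mean field game equations for several populations of players. \emph{Dyn. Games Appl.} 3.

Gomes, D. A., Mohr, J. and Souza, R. R. (2013). Continuous time finite state mean field games. \emph{Appl. Math. Optim.} 68.

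Huang, M., Malham\'e, R. P. and Caines, P. E. (2006). Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6.

Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19.

Kolokoltsov, V., Passi, H. and Yang, W. (2013). Inspection and crime prevention: an evolutionary perspective. arXiv:1306.4219.

Kolokoltsov, V. and Yang, W. (2015). Inspection games in a mean field setting. arXiv:1507.08339.

Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.} 2.

Redaelli, D. F. (2026). Long-time and large-population limits of displacement monotone linear-quadratic Nash systems. arXiv:2609.31091.

Tangpi, L. and Zhang, K. (2026). The convergence problem for ergodic mean field games. arXiv:2612.23040.

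}

\end{document}
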